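# Edges in a Planar First-Order Fusion Model with Gaussian Noise: An Exact Existence Criterion and Infinite Perimeter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the non-convex first-order fusion model of Yang, Huang and Zhu on a rectangle. The datum is an image in $BV\cap L^4$ plus a square-integrable Gaussian cosine series. Its amplitudes $c_k$ are positive and comparable within each dyadic shell, and otherwise arbitrary. We prove that one series decides whether minimizers exist. If $\sum|k|c_k^2=\infty$, that is, if the noise is not in $H^{1/2}$, there is almost surely a unique minimizer. If the series converges, there is almost surely no minimizer unless the linear Tikhonov filter provides one. The criterion leaves no gap, and it covers the critical spectrum $c_k^2=|k|^{-3}$. We also prove that, almost surely, the edge set of a minimizer has perimeter zero or infinity in every open set. Thus no noise in this class yields, with positive probability, a minimizer with a non-empty edge set of finite perimeter.

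**AMS subject classifications:** 49J45, 49J55, 60G15, 94A08

**Key words:** Image fusion, non-convex variational model, Gaussian noise, microstructure, staircase effect.

## 1. Introduction

Variational fusion seeks an image whose intensities follow an infrared image and whose gradients follow a visible one. If the gradient mismatch is measured by total variation, the result tends to lose contrast and to break into steps. As a remedy, Zhu [18] introduced the potential

$$\phi_a(t)=\begin{cases}t^2/(2a), & 0\le t\le a,\\ a\ln(t/a)+a/2, & t>a.\end{cases}$$

Yang, Huang and Zhu [17] added a small term $\eta t^2$ and built a fusion model on the sum. One would like this model to have a minimizer, and the minimizer to have clean edges. Existence for all bounded images is asserted in [17, Theorem 2.3]. That proof shows that the infimum equals the minimum of the convexified energy, which does not imply attainment. We shall see that the assertion fails.

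In one dimension, existence for energies of this type goes back to Chipot, March, Rosati and Vergara Caffarelli [7]; see also [17, Theorem 2.2]. In higher dimensions, the general attainment theorems [5, 6] require the convex envelope to be affine on each component of the set where it differs from the integrand. This fails here, since the envelope is affine only along rays. Radial problems on balls are treated in [14].

The closest negative results come from two-phase optimal design. Murat and Tartar [15], Casado-Díaz [3], and Casado-Díaz, Conca and Vásquez-Varas [4] showed that, for a constant load, unrelaxed solutions exist only in very symmetric situations. In [3, 4] the flux is shown to lie in $H^1$, and a classical solution then makes a function of the flux curl-free. Staircasing has been quantified for one-dimensional regularizations of the Perona–Malik functional in [11, 16].

Real images contain noise, so we ask what the model does to a given image with Gaussian noise added. In statistical mechanics, disorder can destroy phase coexistence [1, 12]; see [2] for gradient models. We are not aware of a published result that decides when this removes the microstructure of a continuum gradient energy.

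We work on a rectangle, with an image in $BV\cap L^4$ and a non-degenerate $L^2$ noise whose amplitudes are comparable on dyadic shells. In this setting we obtain three results.

- If the noise is not in $H^{1/2}$, a minimizer exists almost surely, however slowly its $H^{1/2}$ norm diverges.
- If the noise is in $H^{1/2}$, then almost surely the only possible minimizer is the output of a linear filter.
- Almost surely, the edge set of a minimizer has infinite perimeter in every disc where both it and its complement have positive measure.

The existence proof compares a random gain with a deterministic cost, in the manner of Imry and Ma [12] and Aizenman and Wehr [1]. Near the threshold no single scale of the noise removes the microstructure. We therefore measure the effect of each scale by a martingale increment, and show that these increments cannot be square summable. The other two results start from the curl-free condition of [3, 4, 15]. We show that, in the presence of an edge, this condition cannot persist under all small perturbations of the datum.

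Section 2 states the main theorem and collects deterministic facts. Section 3 estimates the flux. Section 4 proves existence, Section 5 proves the statements on non-existence and perimeter, and Section 6 concludes.

## 2. The first-order model with noisy data

Let $\Omega=(0,l_1)\times(0,l_2)$. Let $u,v,s$ be the infrared, visible and fused images, and let $\lambda,\alpha>0$ be the fidelity weights of [17]. Put $q=s-v$, $\mu=\lambda+\alpha$ and $f=\alpha(u-v)$. Up to a constant, the energy of [17] is

$$E_f(q)=\int_\Omega\Big[\psi(|\nabla q|)+\frac\mu2q^2-fq\Big]dx,\qquad \psi(t)=\phi_a(t)+\eta t^2,\qquad q\in H^1(\Omega).$$

We assume $0<\eta<1/(2a)$, since otherwise $\psi$ is convex.

The derivative $\psi'$ increases on $[0,a]$, decreases up to $\sqrt{a/(2\eta)}$, and then increases. Hence the convex envelope $\Psi$ of $\psi$ is affine on one interval $I=(\theta_1,\theta_2)$, with $0<\theta_1<a$ and $\theta_2>\sqrt{a/(2\eta)}$. We have $\Psi<\psi$ in $I$ and $\Psi=\psi$ elsewhere. With $L=1/a+2\eta$,

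$$2\eta t\le\Psi'(t)\le Lt,\qquad 0\le\Psi''\le L,\qquad \Psi''\ge c>0\ \text{ outside }\bar I.\tag{2.1}$$

The *edge set* of a minimizer $q$ is $\{|\nabla q|\ge\theta_2\}$. The *linear filter* $q^{\rm lin}$ solves $-L\Delta q+\mu q=f$ with Neumann boundary condition.

For $k\in\frac{\pi}{l_1}\mathbb N_0\times\frac{\pi}{l_2}\mathbb N_0$, let $e_k$ be the $L^2(\Omega)$-normalized multiple of $\cos(k_1x_1)\cos(k_2x_2)$. The dyadic shells are $\mathcal K_0=\{|k|<1\}$ and $\mathcal K_j=\{2^{j-1}\le|k|<2^j\}$ for $j\ge1$. We consider

$$f=f_0+\xi,\qquad \xi=\sum_k c_k\gamma_ke_k,$$

where the $\gamma_k$ are independent standard Gaussians. We assume

$$f_0\in BV(\Omega)\cap L^4(\Omega),\quad c_k>0,\quad \sum_kc_k^2<\infty,\quad c_k\le C_*c_{k'}\ \text{ if }k,k'\text{ lie in one shell}.\tag{2.2}$$

No relation between different shells is required. Pixel images are admissible as $f_0$.

**Theorem 2.1.** *Assume (2.2).*

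(i) *If $\sum_k|k|c_k^2=\infty$, then almost surely $E_f$ has a unique minimizer.*

(ii) *If $\sum_k|k|c_k^2<\infty$, then almost surely $E_f$ has a minimizer if and only if $\|\nabla q^{\rm lin}\|_\infty\le\theta_1$, and in that case the minimizer is $q^{\rm lin}$.*

(iii) *In both cases the following holds almost surely. If $E_f$ has a minimizer, its edge set has perimeter $0$ or $\infty$ in every open subset of $\Omega$. The perimeter in $\Omega$ is infinite unless the minimizer is $q^{\rm lin}$.*

The event $\|\nabla q^{\rm lin}\|_\infty>\theta_1$ always has positive probability. So minimizers exist almost surely if and only if the series diverges. For example, if $c_k^2=|k|^{-3}(\ln|k|)^{-b}$ for large $k$, this happens exactly when $b\le1$. Taking $f_0=0$ and $c_k=(1+|k|)^{-3}$ gives bounded data without a minimizer, contrary to [17, Theorem 2.3].

**Notation.** We extend data and solutions evenly and periodically to the torus $\mathbb T$ with periods $2l_1,2l_2$. Norms and the product $\langle\cdot,\cdot\rangle$ are taken on $\mathbb T$ with the measure $dx/4$, so for even functions they agree with those on $\Omega$. We write $\|\cdot\|$ for the $L^2$ norm, $\operatorname{avg}$ for a mean value, and $\delta_zg=g(\cdot+z)-g$.

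We fix a smooth radial probability density $\rho$ supported in the unit disc, and put $g_w=\rho_w*g$ with $\rho_w=w^{-2}\rho(\cdot/w)$. Constants may depend on the model and on the law of $f$, but not on the scales.

Let $V(p)=\Psi(|p|)$, and let $\bar E_f$ be the energy with $\Psi$ in place of $\psi$. From now on $q$ denotes the unique minimizer of the strictly convex functional $\bar E_f$, and $\sigma=DV(\nabla q)$ is its flux. Then $\|q\|_{H^1}\le C\|f\|$ and

$$-\operatorname{div}\sigma+\mu q=f\ \text{ on }\mathbb T,\qquad \nabla q=\nu\sigma,\qquad 1/L\le\nu\le1/(2\eta),\tag{2.3}$$

where $\nu$ is a scalar function.

**Lemma 2.1.** *Let $f\in L^2(\Omega)$.*

(a) *$E_f$ has a minimizer if and only if $|\nabla q|\notin I$ a.e. The minimizer is then $q$.*

(b) *Any two solutions of (2.3), even or not, satisfy*

$$L^{-1}\|\sigma-\sigma'\|^2+\mu\|q-q'\|^2\le\langle f-f',q-q'\rangle.\tag{2.4}$$

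*In particular, $\|\delta_z\sigma\|^2\le L\langle\delta_zf,\delta_zq\rangle$.*

(c) *$\bar E_f(q_w)-\bar E_f(q)\le\frac12\int\rho_w(z)\langle\delta_zf,\delta_zq\rangle\,dz$.*

*Proof.* The relaxation theorem [9, Theorem 9.1] gives $\inf E_f=\min\bar E_f$. Since $E_f\ge\bar E_f$, a minimizer of $E_f$ must equal $q$, and (a) follows.

For (b), test the difference of the equations with $q-q'$. Then use $|DV(p)-DV(p')|^2\le L(DV(p)-DV(p'))\cdot(p-p')$, which holds because $V$ is convex and $DV$ is $L$-Lipschitz.

By Jensen's inequality, mollification does not increase $\int V(\nabla q)+\frac\mu2q^2$. So the left side of (c) is at most $\langle f,q-q_w\rangle$, which equals the right side. □

**Lemma 2.2.** *If $f\in L^4(\Omega)$, then $\|\nabla q\|_\infty\le C(1+\|f\|_4)$.*

*Proof.* Replace $V$ by $V+\frac\delta2|p|^2$. By difference quotients the new minimizer lies in $H^2(\mathbb T)$, and it converges weakly to $q$ as $\delta\to0$. It suffices to bound its gradient uniformly in $\delta$.

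Let $g$ be one of its partial derivatives, with either sign. Take $t\ge\theta_2+C\|f\|$, so that $\{g>t\}$ fills at most half of $\mathbb T$. On this set the differentiated equation is uniformly elliptic by (2.1). Testing with $(g-t)_+$ and using Sobolev's inequality gives

$$\|(g-t)_+\|_8\le C\|\nabla(g-t)_+\|\le C\|f\|_4\,|\{g>t\}|^{1/4}.$$

Thus $|\{g>t'\}|\le(C\|f\|_4/(t'-t))^8|\{g>t\}|^2$ for $t'>t$. Stampacchia's iteration [13] completes the proof. □

The next lemma shows that a cutoff in the mollified gradient varies mainly across the level lines. Put

$$d_w(x)=\Big(\operatorname{avg}_{|z|\le w}|\delta_z\sigma(x)|^2\Big)^{1/2}.$$

**Lemma 2.3.** *Let $\beta$ be smooth on $\mathbb R^2$ with bounded gradient. There is a scalar function $\mathfrak a$, with $|\mathfrak a|\le C(\beta)$, such that a.e.*

$$\nabla q_w=\nu_w\sigma+O(d_w),\qquad w\nabla[\beta(\nabla q_w)]=\mathfrak a\nabla q_w+O(d_w).$$

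*Proof.* By (2.3), $\nabla q(y)=\nu(y)\sigma(x)+O(|\sigma(y)-\sigma(x)|)$. Convolving in $y$ with $\rho_w$ gives the first formula. Convolving with $w\partial_i\rho_w$ gives $w\nabla\partial_iq_w=(w\partial_i\nu_w)\sigma+O(d_w)$. Since $|w\nabla\nu_w|\le C$ and $\nu_w\ge1/L$, the chain rule gives the second. □

## 3. An estimate for the flux

Let $w_j=2^{-j}$ and $\bar c_j=\max_{\mathcal K_j}c_k$, with $\bar c_j=0$ for an empty shell. Define

$$\omega_j=8^j\bar c_j^2,\qquad \mathcal R(w)=1+\sum_j\omega_j\min(1,w_j/w)^2.$$

By (2.2), $\sum|k|c_k^2$ converges if and only if $\sum\omega_j$ does, and $\sum w_j\omega_j<\infty$. Dominated convergence then gives

$$w\mathcal R(w)\to0\quad\text{as }w\to0.\tag{3.1}$$

The variance of $\xi(x)$ is bounded in $x$, so $\mathbb E\|f\|_4^4<\infty$.

Let $\xi_j$ be the part of $\xi$ with frequencies in $\mathcal K_j$. Let $\mathcal F_j$ be generated by $\xi_0,\dots,\xi_j$, let $\mathbb E_j$ be the conditional expectation, and put $\Delta_j=\mathbb E_j-\mathbb E_{j-1}$. The numbers

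$$\varepsilon_j^2=\mathbb E\|\nabla\Delta_jq\|^2\qquad\text{satisfy}\qquad\sum_{j\ge1}\varepsilon_j^2\le\mathbb E\|\nabla q\|^2<\infty.\tag{3.2}$$

By (2.4), $\langle q,e_k\rangle$ is nondecreasing in $\gamma_k$. Hence $c_k\mathbb E[\gamma_k\langle q,e_k\rangle]\ge0$. Set

$$A_j=\mathbb E\langle\xi_j,q\rangle\ge0,\qquad T(w)=1+\sum_j\min(w_j^{-1},w^{-1})^2A_j.$$

We have $\sum A_j=\mathbb E\langle\xi,q\rangle<\infty$, so $T(w)$ is finite. Moreover $T(w)$ is nonincreasing and $w^2T(w)$ is nondecreasing.

**Lemma 3.1.** *For $|z|\le w$ and $j\ge1$,*

$$\mathbb E\langle\delta_zf,\delta_zq\rangle\le Cw^2T(w),\qquad \mathbb E\|\sigma-\mathbb E_{j-1}\sigma\|^2\le L\sum_{i\ge j}A_i\le Lw_j^2T(w_j).$$

*Proof.* The contribution of $f_0$ to the first quantity is at most $\|\delta_zf_0\|_1|z|\,\mathbb E\|\nabla q\|_\infty\le C|z|^2$, by Lemma 2.2. For the noise, use

$$\langle\delta_ze_k,\delta_ze_{k'}\rangle=2\big(1-\cos(k_1z_1)\cos(k_2z_2)\big)\delta_{kk'}$$

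and the sign of each term $c_k\mathbb E[\gamma_k\langle q,e_k\rangle]$.

For the second bound, let $f'$ be obtained by resampling all $\xi_i$ with $i\ge j$. By (2.4),

$$2\,\mathbb E\|\sigma-\mathbb E_{j-1}\sigma\|^2=\mathbb E\|\sigma-\sigma'\|^2\le L\,\mathbb E\langle f-f',q-q'\rangle=2L\sum_{i\ge j}A_i.\qquad□$$

We next need an Agmon-type inequality along a field of directions with no regularity. Let $\ell_*=\min(l_1,l_2)/4$. For a measurable unit vector field $\tau$ on $\mathbb T$, put

$$\mathcal D_\tau(\phi)=\operatorname{avg}_{|z|\le3w}\|\tau(\cdot+z)\cdot\nabla\phi\|^2.$$

**Lemma 3.2.** *Let $m\ge1$ be an integer with $mw\le\ell_*$. For all $\phi\in H^1(\mathbb T)$ and $x_0\in\mathbb T$,*

$$w^2|\nabla\phi_w(x_0)|^2\le C\big(m^{-1}\|\nabla\phi\|^2+m\mathcal D_\tau(\phi)\big),$$

*where $C$ does not depend on $\tau$.*

*Proof.* Write $F=\nabla\phi_w$ and

$$e(x)^2=w^{-2}\int_{B_{2w}(x)}\operatorname{avg}_{|z|\le3w}|\tau(y+z)\cdot\nabla\phi(y)|^2\,dy.$$

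If $y\in B_{2w}(x)$, then $B_w(x)\subset B_{3w}(y)$. So some value $\tau_x$ of $\tau$ in $B_w(x)$ satisfies $w^{-2}\int_{B_{2w}(x)}|\tau_x\cdot\nabla\phi|^2\le9e(x)^2$. Since $\tau_x\cdot F=\rho_w*(\tau_x\cdot\nabla\phi)$ and $\partial_{\tau_x}F=\nabla\rho_w*(\tau_x\cdot\nabla\phi)$, we get

$$|\tau_x\cdot F(x)|\le C_1e(x),\qquad|F(x\pm w\tau_x)-F(x)|\le C_1e(x).$$

Assume $F_0=F(x_0)\ne0$. Define $x_{i+1}=x_i\pm w\tau_{x_i}$, choosing the sign so that the step has a nonnegative component along $F_0^\perp$. Let $n$ be the first index $i<m$ with $C_1\sum_{l\le i}e(x_l)>|F_0|/2$. If there is none, let $n=m$.

For $i<n$ we have $|F(x_i)-F_0|\le|F_0|/2$ and $|\tau_{x_i}\cdot F_0|\le|F_0|/2$. Each of these steps therefore advances by at least $\sqrt3w/2$ along $F_0^\perp$. The discs $B_{2w}(x_i)$, $i\le n$, lie in $B_{3\ell_*}(x_0)$, and so have bounded overlap on $\mathbb T$.

If $n<m$, then $|F_0|^2\le Cm\sum_{i\le n}e(x_i)^2\le Cmw^{-2}\mathcal D_\tau(\phi)$. If $n=m$, then $m|F_0|^2\le4\sum_{i<m}|F(x_i)|^2\le Cw^{-2}\|\nabla\phi\|^2$. □

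For $j\ge1$ take $w=w_j$ in the definition of $\mathcal D_\tau$, and put

$$t_j=4^j\inf_\tau\mathbb E\,\mathcal D_\tau(\Delta_jq),$$

where the infimum is over $\mathcal F_{j-1}$-measurable unit vector fields. Each $t_j$ is easily bounded by $CT(w_j)$. To reach the critical spectrum we need the same bound for their sum. This comes from a martingale form of Carleson's embedding.

**Lemma 3.3.** *For every $J\ge1$, we have $\sum_{j=1}^Jt_j\le CT(w_J)$.*

*Proof.* Let $\tilde\sigma=\sigma_{w_J}$, and let $G$ be the Hardy–Littlewood maximal function of $|\nabla\tilde\sigma|$. Lemmas 2.1 and 3.1 give

$$\mathbb E\|G\|^2\le C\,\mathbb E\|\nabla\tilde\sigma\|^2\le CT(w_J),\qquad\mathbb E\|\sigma-\tilde\sigma\|^2\le Cw_J^2T(w_J).$$

Put $\Sigma_j=\mathbb E_{j-1}\tilde\sigma_{w_j}$, and choose an $\mathcal F_{j-1}$-measurable unit field $\tau\perp\Sigma_j$. Since $\nabla q=\nu\sigma$,

$$\tau(y+z)\cdot\nabla\Delta_jq(y)=\Delta_j\big[\nu(y)\,\tau(y+z)\cdot(\sigma-\Sigma_j)(y)\big]-\Delta_j\nu(y)\,\tau(y+z)\cdot\delta_z\Sigma_j(y).$$

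For $|z|\le3w_j$ we have $|\delta_z\Sigma_j|\le Cw_j\mathbb E_{j-1}G$. Hence

$$t_j\le C4^j\,\mathbb E\|\sigma-\Sigma_j\|^2+C\,\mathbb E\int|\Delta_j\nu|^2(\mathbb E_{j-1}G)^2.\tag{3.3}$$

For the first term, use

$$\mathbb E\|\sigma-\Sigma_j\|^2\le C\sum_{i\ge j}A_i+C\,\mathbb E\|\sigma-\tilde\sigma\|^2+C\,\mathbb E\|\tilde\sigma-\tilde\sigma_{w_j}\|^2.$$

Multiply by $4^j$ and sum over $j\le J$. The first two contributions are at most $CT(w_J)$. So is the third, by Plancherel's identity, because

$$\sum_j4^j|1-\hat\rho(w_jk)|^2\le C\sum_j4^j\min(1,w_j|k|)^4\le C|k|^2.$$

For the second term in (3.3), fix $y$, and put $G_0=0$ and $G_j=\max_{i<j}\mathbb E_iG(y)$. Since $\nu$ is bounded, $\mathbb E_{i-1}\sum_{j\ge i}|\Delta_j\nu|^2\le C$. Summation by parts and Doob's inequality give

$$\mathbb E\sum_{j=1}^JG_j^2|\Delta_j\nu|^2=\sum_{i=1}^J\mathbb E\Big[(G_i^2-G_{i-1}^2)\,\mathbb E_{i-1}\sum_{j=i}^J|\Delta_j\nu|^2\Big]\le C\,\mathbb EG_J^2\le C\,\mathbb EG(y)^2.$$

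Integrating in $y$ completes the proof. □

**Proposition 3.1.** *For $0<w\le1$, we have $T(w)\le C\mathcal R(w)^{2/3}$.*

*Proof.* We first claim that, for $j\ge1$ and $0<\ell\le\ell_*$,

$$4^jA_j\le C\omega_j^{1/2}\big(\varepsilon_j^2/\ell+\ell t_j\big)^{1/2}.\tag{3.4}$$

Write $w=w_j$, and note that $A_j=\mathbb E\langle\xi_j,\Delta_jq\rangle$ and $\bar c_j=\omega_j^{1/2}w^{3/2}$. If $\ell<w$, then (3.4) follows from

$$A_j\le Cw(\mathbb E\|\xi_j\|^2)^{1/2}\varepsilon_j\le C\bar c_j\varepsilon_j.$$

Otherwise let $m=\lfloor\ell/w\rfloor$, and let $\tau$ be $\mathcal F_{j-1}$-measurable. Condition on $\mathcal F_{j-1}$. On even $H^1$ functions modulo constants, consider the Hilbert norm whose square is $m^{-1}\|\nabla\phi\|^2+m\mathcal D_\tau(\phi)$. Let $(\phi_i)$ be an orthonormal basis. Lemma 3.2 bounds the functionals $\phi\mapsto\partial_l\phi_w(x)$ in this norm, so $\sum_i|\nabla(\phi_i)_w(x)|^2\le Cw^{-2}$ for every $x$.

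On $\mathcal K_j$ we have $w|k|\ge1/2$ and $\hat\rho(wk)\ge\cos1$. Therefore

$$\mathbb E_{j-1}\sum_i\langle\xi_j,\phi_i\rangle^2\le C\bar c_j^2w^2\sum_i\|\nabla(\phi_i)_w\|^2\le C\bar c_j^2.$$

The sum on the left is the squared dual norm of $\xi_j$. By Cauchy–Schwarz,

$$A_j\le C\bar c_j\big(\varepsilon_j^2/m+m\,\mathbb E\mathcal D_\tau(\Delta_jq)\big)^{1/2}.$$

Taking the infimum over $\tau$ proves (3.4).

Now fix $J\ge1$, and write $T=T(w_J)$ and $\mathcal R=\mathcal R(w_J)$. For $1\le j\le J$ take $\ell=\ell_*T^{-1/2}$. Then (3.2), Lemma 3.3 and Cauchy–Schwarz give $\sum_{j=1}^J4^jA_j\le C\mathcal R^{1/2}T^{1/4}$.

For $j>J$ we have $t_j\le CT(w_j)\le C4^{j-J}T$. Taking $\ell=\ell_*2^{J-j}T^{-1/2}$ gives

$$4^JA_j\le C(4^{J-j}\omega_j)^{1/2}\,2^{(J-j)/2}\,T^{1/4}.$$

The sum of these terms is also at most $C\mathcal R^{1/2}T^{1/4}$. Thus $T\le C+C\mathcal R^{1/2}T^{1/4}$, which proves the result for $w=w_J$. Both $T$ and $\mathcal R$ change by at most a factor $4$ when $w$ doubles, so the general case follows. □

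## 4. Existence for rough noise

Where $|\nabla q|\in I$, level lines can be moved relative to one another at little cost. We use this to show that each shell of the noise produces a definite martingale increment.

**Proposition 4.1.** *Suppose $\mathbb E\,|\{x\in\Omega:|\nabla q|\in I\}|>0$. Then there is a square-summable sequence $\kappa_j>0$ such that, for all large $j$,*

$$\omega_j\le C\kappa_j^2\,\mathcal R(\kappa_jw_j).$$

*Proof.* Choose $p_0$ with $|p_0|\in I$ such that $\mathbb E|\{\nabla q\in N\}|>0$ for every neighborhood $N$ of $p_0$. Let $\beta$ be smooth and compactly supported in $\{|p|\in I\}$, with $0\le\beta\le1$ and $\beta=1$ near $p_0$.

Let $K\ne0$ be a real radial Schwartz function with $\hat K$ supported in $\{1/2<|k|<1\}$, and put $K_w=w^{-2}K(\cdot/w)$. The image of $K\,dy$ under $y\mapsto p_0\cdot y$ is nonzero, since its Fourier transform is $t\mapsto\hat K(tp_0)$. So there are $h\in C_c^\infty(\mathbb R)$ and $r_1,c_1>0$ with

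$$\Big|\int K(y)h(r-p_0\cdot y)\,dy\Big|\ge2c_1\qquad\text{for }0\le r\le r_1.\tag{4.1}$$

We shall choose a large $R\ge1$, then a small $\delta>0$, then a small $\ell_0>0$. For large $j$ and $w_j\le\kappa\le1$, put

$$w=w_j,\qquad w'=\kappa w,\qquad\ell=\ell_0T(w')^{-1/2},\qquad\bar q=\mathbb E_{j-1}q.$$

By Proposition 3.1 and (3.1), $w^2T(w')\le w^2T(w^2)\to0$. Hence $Rw\le\ell\le\ell_0$ for large $j$.

*Step 1. Packets along the level lines of $\bar q$.* Take a grid of squares $Q$ of side $\ell$. Call $Q$ *good* if $7Q\subset\Omega$ and $\operatorname{avg}_{7Q}|\nabla\bar q-p_0|\le\delta$. Let $\mathsf A$ be the expected total area of the good squares.

For each $\delta$ we can choose $\ell_0$ and $\mathsf A_0>0$ so that $\mathsf A\ge\mathsf A_0$ for all large $j$. Indeed, let $\delta'$ be a small multiple of $\delta$, and consider the points $x$ with

$$\operatorname{dist}(x,\partial\Omega)>7\ell_0,\qquad\sup_{r\le7\ell_0}\operatorname{avg}_{B_r(x)}|\nabla q-p_0|<\delta'.$$

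By Lebesgue's theorem this set has positive expected measure for small $\ell_0$. Since $\nabla\bar q\to\nabla q$ in $L^2(\mathbb P\otimes dx)$, the maximal inequality gives a uniform lower bound for the corresponding set with $\bar q$ and $2\delta'$. Every grid square meeting the latter set is good.

For good $Q$, let

$$G_Q=\Big\{x\in Q:\ \sup_{r\le3\ell}\operatorname{avg}_{B_r(x)}|\nabla\bar q-p_0|\le\sqrt\delta\Big\}.$$

The weak maximal inequality gives $|G_Q|\ge|Q|/2$ for small $\delta$. Poincaré's inequality, summed over dyadic radii, gives for $x,x'\in G_Q$ and $r\le\ell$

$$|\bar q(x')-\bar q(x)-p_0\cdot(x'-x)|\le C\sqrt\delta\,|x'-x|,\tag{4.2}$$

$$\operatorname{avg}_{y\in B_r(x)}|\bar q(y)-\bar q(x)-p_0\cdot(y-x)|\le C\sqrt\delta\,r.\tag{4.3}$$

For $t\in r_1\mathbb Z$, put $G_{Q,t}=\{x\in G_Q:0\le\bar q(x)/w-t<r_1\}$. We keep only the pairs $(Q,t)$ with $|G_{Q,t}|>0$. By (4.2), there are at most $C\ell/w$ of them for each $Q$. Also by (4.2), each line parallel to $p_0$ meets $G_{Q,t}$ in a set of diameter at most $Cw$. Thus $|G_{Q,t}|\le Cw\ell$.

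Let $0\le\varphi_Q\le1$ equal $1$ on $3Q$, with support in $5Q$ and $|\nabla\varphi_Q|\le C/\ell$. Define

$$\Theta_{Q,t}=\varphi_Q\,h(\bar q/w-t),$$

extended evenly to $\mathbb T$. These functions are $\mathcal F_{j-1}$-measurable and have bounded overlap.

We claim that $|K_w*\Theta_{Q,t}|\ge c_1$ on $G_{Q,t}$. Choose $R$ so that the integrals over $|y|>R$, in (4.1) and in $K_w*\Theta_{Q,t}(x)=\int K(y)\Theta_{Q,t}(x-wy)\,dy$, are each at most $c_1/4$. On $|y|\le R$ we have $\varphi_Q(x-wy)=1$. By (4.3), the two integrals over this disc differ by at most $C(R)\sqrt\delta$. The claim follows for small $\delta$. Consequently

$$\mathbb E\sum_{Q,t}\|K_w*\Theta_{Q,t}\|\ge c\,\mathbb E\sum_{Q,t}\frac{|G_{Q,t}|}{\sqrt{w\ell}}\ge\frac{c\,\mathsf A}{\sqrt{w\ell}}.\tag{4.4}$$

*Step 2. Resampling the noise seen by the packets.* Let $\mathsf P$ be the orthogonal projection of $\mathbb R^{\mathcal K_j}$ onto the span of the vectors $(c_k\langle\Theta_{Q,t},e_k\rangle)_k$. It is $\mathcal F_{j-1}$-measurable. Let $\gamma=(\gamma_k)_{k\in\mathcal K_j}$, let $\gamma'$ be a copy independent of $\xi$, and put

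$$\zeta=\sum_{k\in\mathcal K_j}c_k(\mathsf P\gamma)_ke_k,\qquad\zeta'=\sum_{k\in\mathcal K_j}c_k(\mathsf P\gamma')_ke_k,\qquad f'=f-\zeta+\zeta'.$$

Then $f'$ has the same law as $f$. The rank of $\mathsf P$ is at most the number of packets, so

$$\mathbb E\|\zeta\|^2=\mathbb E\|\zeta'\|^2\le C\bar c_j^2\,\mathsf A/(w\ell).\tag{4.5}$$

With a small constant $c_0$ to be fixed in Step 3, define

$$\Theta=\sum_{Q,t}\operatorname{sign}\langle\zeta',\Theta_{Q,t}\rangle\,\Theta_{Q,t},\qquad\phi=c_0w'\beta(\nabla q_{w'})\,\Theta.$$

The function $\phi$ is odd in $\gamma'$. Hence $\mathbb E\langle\zeta,\phi\rangle=0$, and also $\mathbb E\langle\zeta',q_{w'}\rangle=0$. From

$$\mathbb E\bar E_f(q)=\mathbb E\min\bar E_{f'}\le\mathbb E\bar E_{f'}(q_{w'}+\phi)$$

we obtain

$$\mathbb E\langle\zeta',\phi\rangle\le\mathbb E\langle\zeta,q_{w'}\rangle+\mathbb E\big[\bar E_f(q_{w'}+\phi)-\bar E_f(q)\big].\tag{4.6}$$

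The field $\zeta$ is $\mathcal F_j$-measurable, has $\mathbb E_{j-1}\zeta=0$, and has frequencies in $\mathcal K_j$. So (4.5) gives

$$\mathbb E\langle\zeta,q_{w'}\rangle=\mathbb E\langle\zeta,(\Delta_jq)_{w'}\rangle\le Cw\,\bar c_j(w\ell)^{-1/2}\varepsilon_j.\tag{4.7}$$

*Step 3. The cost.* Put $d'=|\sigma-\mathbb E_{j-1}\sigma|+\mathbb E_{j-1}|\sigma-\mathbb E_{j-1}\sigma|$. By (2.3), $\nabla\bar q=(\mathbb E_{j-1}\nu)\sigma+O(d')$. Moreover $|\Theta|\le C$, and $\nabla\Theta$ is the sum of a bounded multiple of $\nabla\bar q/w$ and a term $O(1/\ell)$. Together with Lemma 2.3, this yields

$$\nabla\phi=c_0\big(\mathfrak a\nabla q_{w'}+O(d)\big),\qquad|\mathfrak a|\le C,\qquad d=d_{w'}+\kappa d'+w'/\ell.$$

By Lemmas 2.1 and 3.1, and since $T(w)\le T(w')$, we have $\mathbb E\|d\|^2\le Cw'^2T(w')$.

The gradient $\nabla\phi$ vanishes unless $p=\nabla q_{w'}$ lies in $\operatorname{supp}\beta$. In that case put $p_1=c_0\mathfrak ap$. For small $c_0$, the points $p\pm p_1$ lie on the same radial segment in $\{|\cdot|\in I\}$ as $p$. On that segment $V$ is affine and $DV$ is constant. Since $DV$ is $L$-Lipschitz,

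$$V(p+\nabla\phi)+V(p-\nabla\phi)-2V(p)\le L|\nabla\phi-p_1|^2\le Cd^2.$$

Replacing $\gamma'$ by $-\gamma'$ replaces $\phi$ by $-\phi$ and preserves the expectation. Using also $|\phi|\le Cw'$, Lemma 2.1(c) and Lemma 3.1, we find

$$\mathbb E\big[\bar E_f(q_{w'}+\phi)-\bar E_f(q)\big]\le Cw'^2T(w').\tag{4.8}$$

*Step 4. The gain.* Given $\mathcal F_{j-1}$, the variable $\langle\zeta',\Theta_{Q,t}\rangle$ is a centered Gaussian. By the choice of $\mathsf P$ and by (2.2), its variance is

$$\sum_{k\in\mathcal K_j}c_k^2\langle\Theta_{Q,t},e_k\rangle^2\ge c\,\bar c_j^2\|K_w*\Theta_{Q,t}\|^2.$$

Thus (4.4) gives $\mathbb E\langle\zeta',\Theta\rangle\ge c\,\bar c_j\mathsf A(w\ell)^{-1/2}$.

To restore the cutoff, use $1-\beta(p)\le C|p-p_0|$ and the definition of a good square:

$$\mathbb E\|(1-\beta(\nabla q_{w'}))\Theta\|^2\le C\delta\mathsf A+C\,\mathbb E\|\nabla q_{w'}-\nabla\bar q\|_1=C\delta\mathsf A+o(1).$$

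Here $o(1)\to0$ as $j\to\infty$, uniformly in $\kappa$. The constants in these two estimates and in (4.5) do not depend on $\delta$. Fix $\delta$ small, and then $\ell_0$ and $\mathsf A_0$. By (4.5) and Cauchy–Schwarz, the cutoff removes at most half of the gain for large $j$. Hence

$$\mathbb E\langle\zeta',\phi\rangle\ge c\,w'\bar c_j(w\ell)^{-1/2}.\tag{4.9}$$

Insert (4.7)–(4.9) into (4.6). Since $w\bar c_j(w\ell)^{-1/2}=\ell_0^{-1/2}w^2\omega_j^{1/2}T(w')^{1/4}$, we obtain

$$(\kappa-C_2\varepsilon_j)\,\omega_j^{1/2}\le C\kappa^2\,T(\kappa w_j)^{3/4},$$

with constants independent of $j$ and $\kappa$. Take $\kappa=\kappa_j=2C_2\varepsilon_j+w_j$. This sequence is square summable by (3.2), and it is admissible for large $j$. Proposition 3.1 now gives the result. □

*Proof of Theorem 2.1(i).* Here $\mathcal R(w)\to\infty$ as $w\to0$. By Lemma 2.1(a), it suffices to rule out the hypothesis of Proposition 4.1. Suppose that it holds.

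By (3.1), the continuous function $w\mathcal R(w)$ attains its maximum over $(0,\epsilon]$ at some point $W$. Since $\mathcal R$ is nonincreasing, $\mathcal R(w)\le\mathcal R(W)\max(1,W/w)$ for all $w>0$. Proposition 4.1 then gives, for all large $j$ and uniformly in $\epsilon$,

$$\omega_j\le C\mathcal R(W)\big(\kappa_j^2+\kappa_jW/w_j\big).$$

Multiply by $\min(1,w_j/W)^2$ and sum over $j\ge j_1$. Since $\sum_j\min(W/w_j,w_j/W)\le C$,

$$\mathcal R(W)\le1+\sum_{j<j_1}\omega_j+C\mathcal R(W)\Big(\sum_{j\ge j_1}\kappa_j^2+\sup_{j\ge j_1}\kappa_j\Big).$$

For large $j_1$ the last term is at most $\mathcal R(W)/2$. So $\mathcal R(W)$ stays bounded as $\epsilon\to0$, which is a contradiction. □

## 5. Non-existence and the perimeter of edges

Define a map $\mathbf N$ on $\mathbb R^2$ by

$$\mathbf N(DV(p))=\begin{cases}p/\theta_1,&|p|\le\theta_1,\\ p/\theta_2,&|p|\ge\theta_2.\end{cases}$$

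The two formulas agree where $|DV(p)|=\Psi'(\theta_1)$, since both give the unit vector in that direction. By (2.1), $\mathbf N$ and its inverse are Lipschitz and strongly monotone.

Let $\chi$ be the indicator of $\{|\nabla q|\ge\theta_2\}$, and let $\theta=\theta_1+(\theta_2-\theta_1)\chi$. Wherever $|\nabla q|\notin I$, we have

$$\nabla q=\theta\,\mathbf N(\sigma),\qquad|\mathbf N(\sigma)|\le1\ \text{ if }\chi=0,\qquad|\mathbf N(\sigma)|\ge1\ \text{ if }\chi=1.\tag{5.1}$$

We use one regularity fact. If $\Phi\in H^1_{\rm loc}$ and $\operatorname{div}\mathbf N^{-1}(\nabla\Phi)\in L^4$, then $\Phi\in C^1$. Indeed, the difference quotients of $\Phi$ solve uniformly elliptic linear equations whose right sides are divergences of fields bounded in $L^4$. They are uniformly Hölder continuous by the De Giorgi–Nash–Moser estimate [10, Theorem 8.24].

For an open disc $B\subset\Omega$, let $\mathcal E_B$ be the set of $f\in L^4(\Omega)$ such that

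$$|\nabla q|\notin I\ \text{ a.e. in }B,\qquad\operatorname{curl}\mathbf N(\sigma)=0\ \text{ in }B.$$

This set is Borel, because $f\mapsto\sigma$ is continuous and $f\mapsto\nabla q$ is weakly continuous.

The first case of the next lemma is the analogue of a result in [3, 4]. We treat both cases by a mollification argument in the style of [8].

**Lemma 5.1.** *Let $f\in L^4(\Omega)$, and suppose $|\nabla q|\notin I$ a.e. in $B$. If $\sigma\in H^1(\mathbb T)$, or if $\chi\in BV(B)$, then $f\in\mathcal E_B$.*

*Proof.* Let $b$ be smooth, equal to $1/\theta_1$ near $[0,\theta_1]$ and to $1/\theta_2$ near $[\theta_2,\infty)$. Then $b(|\nabla q_w|)\nabla q_w\to\mathbf N(\sigma)$ in $L^1(B)$. Fix $B'\Subset B$, and put $S_w=\{x\in B':|\nabla q_w|\in\operatorname{supp}b'\}$. Lemma 2.3 gives

$$\big\|\operatorname{curl}\big(b(|\nabla q_w|)\nabla q_w\big)\big\|_{L^1(B')}\le C|S_w|^{1/2}\|d_w\|/w.$$

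It remains to show that the right side tends to zero.

If $\sigma\in H^1$, then $\|d_w\|=O(w)$. Also $|S_w|\to0$, since $\nabla q_w\to\nabla q$ in measure and $\operatorname{supp}b'\Subset I$.

Now let $\chi\in BV(B)$. Lemma 2.1(b) gives $\|d_w\|^2=o(w)$, because $f\in L^2$ and $q\in H^1$. By (5.1) and Lemma 2.2,

$$|\nabla q_w-\nabla q|\le Cd_w+C\operatorname{avg}_{|z|\le w}|\delta_z\chi|\qquad\text{in }B'.$$

The left side is bounded below on $S_w$. Hence $|S_w|\le C\|d_w\|^2+Cw|D\chi|(B)=O(w)$. □

**Proposition 5.1.** *Let $f\in\mathcal E_B$, and suppose that $\chi$ is not a.e. constant in $B$. Then there is $g\in L^\infty(\Omega)$ for which no sequences $0\ne t_n\to0$ and $g_n\to g$ in $L^2$ satisfy $f+t_ng_n\in\mathcal E_B$.*

*Proof.* Write $\mathbf N(\sigma)=\nabla\Phi$ in $B$. By (2.3) and the regularity fact, $\Phi\in C^1(B)$. Since $B$ is connected, there is $x_0\in B$ such that $\chi$ is nonconstant in every neighborhood of $x_0$. By (5.1), $|\nabla\Phi(x_0)|=1$. Thus

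$$y_1=\nabla^\perp\Phi(x_0)\cdot(x-x_0),\qquad y_2=\Phi(x)-\Phi(x_0)$$

is a $C^1$ chart from a neighborhood $U\Subset B$ of $x_0$ onto a square. In this chart, (5.1) reads $dq=\theta\,dy_2$. So $q$ and $\theta$ depend only on $y_2$.

For small $\epsilon>0$, both sets $S_i=\{|y_2|<\epsilon:\theta(y_2)=\theta_i\}$, $i=1,2$, have positive length. Define Lipschitz functions $Y,\tilde Y$ of $y_2$, vanishing for $y_2\le-\epsilon$, by

$$Y'=\frac{1_{S_1}}{|S_1|}-\frac{1_{S_2}}{|S_2|},\qquad\tilde Y'=\frac{Y'}{\theta}.$$

Then $|Y|\le1$, and $Y$ is supported in $[-\epsilon,\epsilon]$. In contrast,

$$\int\tilde Y'=\theta_1^{-1}-\theta_2^{-1}\ne0,\qquad\int|\tilde Y'|\le C.$$

Fix $0\le\varphi\in C_c^\infty(U)$ with $\varphi(x_0)>0$, and put

$$X=\varphi\,\nabla^\perp\big(\tilde Y(y_2)\big),\qquad g=\operatorname{div}X=\nabla\varphi\cdot\nabla^\perp\big(\tilde Y(y_2)\big)\in L^\infty.$$

Test against the affine function $y_1$ on $\Omega$ and change variables. As $\epsilon\to0$,

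$$\Big|\int_\Omega gy_1\,dx\Big|=\Big|\iint\varphi\,\tilde Y'(y_2)\,dy_1dy_2\Big|\longrightarrow(\theta_1^{-1}-\theta_2^{-1})\int\varphi|_{y_2=0}\,dy_1>0.\tag{5.2}$$

Suppose that sequences as in the statement exist for this $g$. Denote the corresponding objects by $q^n,\sigma^n,\theta^n$. By (2.4), both $\|q^n-q\|$ and $\|\sigma^n-\sigma\|$ are $O(t_n)$, and

$$M:=\limsup_n\frac{L^{-1}\|\sigma^n-\sigma\|^2+\mu\|q^n-q\|^2}{t_n^2}\le\limsup_n\frac{\langle g,q^n-q\rangle}{t_n}.\tag{5.3}$$

We have $\nabla q^n\rightharpoonup\nabla q$ weakly and $\mathbf N(\sigma^n)\to\mathbf N(\sigma)$ strongly in $L^2$. As $\mathbf N(\sigma)\ne0$ in $U$, (5.1) shows that $\theta^n\rightharpoonup\theta$ in $U$. This convergence is strong in $L^2(U)$, because $\theta$ takes only the extreme values $\theta_1,\theta_2$.

The bounded field $X$ is orthogonal to $\nabla q$ and to $\mathbf N(\sigma)$. Therefore

$$\langle g,q^n-q\rangle=-\int_U\theta^nX\cdot\big(\mathbf N(\sigma^n)-\mathbf N(\sigma)\big)=-\int_U\theta X\cdot\big(\mathbf N(\sigma^n)-\mathbf N(\sigma)\big)+o(t_n).$$

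By construction, $\theta X=\nabla^\perp(\varphi Y)-Y\nabla^\perp\varphi$. The first term contributes nothing, since $\mathbf N(\sigma^n)-\mathbf N(\sigma)$ is curl-free in $B$. The second has $L^2$ norm at most $C\sqrt\epsilon$. So (5.3) gives $M\le C\sqrt{\epsilon M}$, that is, $M\le C\epsilon$, with $C$ independent of $\epsilon$.

Finally, test the identity $t_ng_n=\mu(q^n-q)-\operatorname{div}(\sigma^n-\sigma)$ against $y_1$, in the weak Neumann sense on $\Omega$. This gives $|\int_\Omega gy_1|\le C\sqrt M\le C\sqrt\epsilon$, which contradicts (5.2) for small $\epsilon$. □

**Corollary 5.1.** *Assume (2.2). For each disc $B\subset\Omega$, the event that $f\in\mathcal E_B$ and $\chi$ is nonconstant in $B$ has probability zero.*

*Proof.* Let $g\ne0$ be a finite rational combination of the $e_k$. Since all $c_k>0$, the conditional laws of $f$ on lines parallel to $g$ are non-degenerate Gaussians. Apply Lebesgue's density theorem on each line. It shows that, for almost every $f\in\mathcal E_B$, the set $\{t:f+tg\in\mathcal E_B\}$ has density one at $t=0$.

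This holds simultaneously for the countably many such $g$, and these are dense in $L^2$. For such an $f$, every $g\in L^2$ admits sequences as in Proposition 5.1. So $\chi$ must be constant in $B$. □

*Proof of Theorem 2.1(ii) and (iii).* We discard the null events of Corollary 5.1 for all discs with rational center and radius.

First suppose that a minimizer exists and that $\chi$ is constant in $\Omega$. If $\chi=1$, then $\nabla q=\theta_2\mathbf N(\sigma)$ on $\mathbb T$. The regularity fact gives $q\in C^1(\mathbb T)$ with $|\nabla q|\ge\theta_2$, which is impossible at a maximum of $q$. Hence $\chi=0$. Then $|\nabla q|\le\theta_1$ and $\sigma=L\nabla q$, so $q=q^{\rm lin}$.

For (ii), the function $\mathcal R$ is bounded. Proposition 3.1 and Lemmas 2.1 and 3.1 give $\mathbb E\|\delta_z\sigma\|^2\le C|z|^2$ for $|z|\le1$. By Fatou's lemma, $\sigma\in H^1(\mathbb T)$ almost surely. If a minimizer exists, Lemmas 2.1(a) and 5.1 put $f$ in every $\mathcal E_B$. So $\chi$ is constant on each rational disc, and hence on $\Omega$. By the previous paragraph, $q=q^{\rm lin}$ and $\|\nabla q^{\rm lin}\|_\infty\le\theta_1$.

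Conversely, if $\|\nabla q^{\rm lin}\|_\infty\le\theta_1$, then $q^{\rm lin}$ solves (2.3). It therefore equals $q$, and it minimizes $E_f$ by Lemma 2.1(a).

For (iii), suppose that a minimizer exists and that its edge set has finite perimeter in an open set $O\subset\Omega$. By Lemma 5.1, $f\in\mathcal E_B$ for every rational disc $B\subset O$. So $\chi$ is locally constant in $O$, and the perimeter in $O$ is zero. If $O=\Omega$, then $\chi$ is constant and the minimizer is $q^{\rm lin}$. □

## 6. Conclusions

For the non-convex first-order model on a rectangle, with data satisfying (2.2), minimizers exist almost surely exactly when the noise is not in $H^{1/2}$. For smoother noise, the model almost surely either reduces to a linear filter or has no minimizer. For rougher noise it has a minimizer, but any edge set of positive measure almost surely has infinite perimeter. The clean edges seen in computations are therefore not explained by global minimizers of the continuum energy with such data.

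Our results do not cover dimensions above two, noise with a strongly preferred direction, or local minimizers of the discretized energy. The dimension of the boundary of the edge set also remains open.
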